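\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ad}{ad}

\title{Reachable sets of analytic control systems with subanalytic initial sets have thin boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Boundary tracking pays off only if the boundary of a reachable set is much smaller than the set.
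We prove this for every real-analytic control system with a compact control set, a compact subanalytic initial set and no blow-up on $[0,T]$: the $\eps$-neighborhood of the boundary has volume $O(\eps^\theta)$ for some $\theta>0$, uniformly in time.
No rank condition or controllability is required.
Under the same hypotheses, controls with $n$ constant pieces reach all of the reachable set except for a volume $O(n^{-\theta})$, and the boundary cells of the Euler scheme with error tolerance $\eps$ fill a volume $O(\eps^\theta)$.
Examples show that $\theta$ can be arbitrarily small for polynomial systems in $\R^5$, and that the boundary can have positive volume for $C^\infty$ systems.
\end{abstract}

\textbf{Mathematics Subject Classification:} 93B03, 93B27, 32B20, 65L70.

\textbf{Keywords:} Reachable sets; Analytic control systems; Box dimension; Boundary tracking; Bang-bang controls.

\section{Introduction}

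The reachable set $\mc{R}(t)$ of a control system in $\R^d$ consists of the states to which the system can be steered at time $t$.
Grid-based methods approximate it by a large set of grid points \cite{Beyn:2007,RW:Euler}.
The algorithms of Rieger \cite{Rieger:boundary} and of Rieger and Wawryk \cite{RW} store only the boundary of this set.
They are much faster in experiments, but their cost estimator rests on a guess for the dimension of the boundary \cite[Section 6.1]{RW}, and proving bounds on their performance is posed as an open problem in \cite[Section 8]{RW}.
Behind this problem lies a geometric question: Is the boundary of a reachable set small at all?

\medskip

The known answers fall into several groups.

When the system is smooth and its velocity sets are nondegenerate, reachable sets satisfy an interior ball condition \cite{CF,Lorenz} and have finite perimeter \cite{CC}.
This excludes systems with fewer controls than states.
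Conditions under which the set swept out by a single flow has a boundary of measure zero are given in \cite{BCRV}.

For an analytic system, the set reachable from a point has a dense interior in an integral manifold \cite{SJ,Krener}.
This topological statement gives no bound on the measure of the boundary.
Such a bound follows when the set is subanalytic, which is true in some cases \cite{AG}, but false in general \cite{LS}.
One might try to treat boundary points as critical values of the endpoint map, but no general Sard theorem is available for such maps, and smooth counterexamples were found recently \cite{LRT,WZ}.

The results closest to ours concern symmetric bracket generating systems, for which the sets reachable from a point are metric balls.
The doubling property \cite{NSW} and the annular decay of doubling length spaces \cite{CM,Buckley} give a power bound for the volume near a sphere.
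Explicit bounds on the dimension of spheres in homogeneous groups are proved in \cite{LN}.
These arguments depend on the metric, which is lost when the system has a drift.

\medskip

In this paper, we answer the question for all analytic systems with a compact control set, a compact subanalytic initial set, and solutions that stay in a compact part of the domain up to time $T$.
We show that there exist $C,\theta>0$ such that
\[\operatorname{vol}\{x:\dist(x,\partial\mc{R}(t))\le\eps\}\le C\eps^\theta
\quad\forall\,t\in[0,T],\ \forall\,\eps\in(0,1].\]
To our knowledge, not even the fact that $\partial\mc{R}(t)$ has measure zero was known in this generality.
The main result, Theorem \ref{thm:main}, is stronger: For all centers outside a set of volume $C\eps^\theta$, the ball of radius $\eps$ either misses $\mc{R}(t)$, or is reached exactly by a continuous family of piecewise constant controls.
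This property survives discretization, so it also bounds the discrete boundaries used in \cite{Rieger:boundary,RW}.

\medskip

Sections \ref{sec:notation} and \ref{sec:reachable} contain the notation and the hypotheses.
In Section \ref{sec:model}, we lift short trajectories to a free nilpotent group.
This is a version of the Rothschild--Stein lifting \cite{RS} in which finite generation replaces the rank condition.
Analyticity is used in a similar way in \cite{SS}.

The central step is taken in Section \ref{sec:volume}, where we show that the growth of the volume of $\mc{R}(t)$ in the near future is controlled by its growth in the recent past.
The iteration familiar from annular decay then makes the volume H\"older continuous at positive times.

In Section \ref{sec:boundary}, we deal with the directions in which the system cannot move.
We represent all its flows by one finite-dimensional analytic map, following the idea of a bi-submersion \cite{AS}, and apply subanalytic geometry to this map.
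This completes the proof of the main result, which we transfer to the Euler scheme in Section \ref{sec:tracking}.

\medskip

Finally, two examples in Section \ref{sec:examples} show that $\theta$ cannot be chosen in terms of the dimension alone, and that analyticity cannot be weakened to smoothness.

\section{Notation}\label{sec:notation}

All finite-dimensional spaces carry a maximum norm $\|\cdot\|$.
We write $B_r(x)$ and $B_r(M)$ for the closed $r$-neighborhoods of a point and a set, $|M|$ for the outer Lebesgue measure, $\#M$ for the cardinality, and $M\triangle M'$ for the symmetric difference.
Constants $C,c>0$ may change from line to line.
They may depend on the system, the initial set and $T$, but not on $t$, $\delta$, $\eps$, the control or the discretization.

\medskip

We call a set \emph{definable} if it is globally subanalytic.
Semialgebraic sets, compact subanalytic sets, and the graphs of analytic maps restricted to compact subanalytic sets are definable.
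The class is closed under Boolean operations, products and projections.
A map or a family of sets is definable if its graph is.
We use the following facts, see \cite[Section 4]{DM} and \cite[Chapter 5]{YC}.
\begin{enumerate}[label=\textbf{D\arabic*}]
\item\label{D:choice} A definable family of nonempty sets has a definable selection.
\item\label{D:cont} A definable map on a ball is continuous on some smaller ball.
\item\label{D:tube} For a uniformly bounded definable family of sets $Z\subset\R^d$ with empty interior, there is a constant $C$ such that $|B_\eps(Z)|\le C\eps$ for all members $Z$ and all $\eps\in(0,1]$.
\end{enumerate}

\section{Reachable sets of analytic control systems}\label{sec:reachable}

We consider the control system $\dot x=f(x,u)$, $u\in U$, and the inclusion
\begin{equation}\label{eq:ODI}
\dot x(t)\in F(x(t)):=\conv f(x(t),U),\quad x(0)\in X_0.
\end{equation}
The reachable set $\mc{R}(t)$ is the set of the values at time $t$ of all absolutely continuous solutions of \eqref{eq:ODI}.
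Our hypotheses are as follows.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A:analytic} The set $U$ is a nonempty compact metric space, $\Omega\subset\R^d$ is open, and $f:\Omega\times U\to\R^d$ has a continuous extension to $\Omega'\times U$ that is holomorphic in $x$, where $\Omega'\subset\mathbb{C}^d$ is a neighborhood of $\Omega$.
\item\label{A:bounded} The set $X_0\subset\Omega$ is nonempty and compact, and all solutions of \eqref{eq:ODI} stay in a fixed compact subset of $\Omega$ up to time $T$.
\item\label{A:initial} The set $X_0$ is subanalytic.
\end{enumerate}
Hypothesis \ref{A:analytic} holds for $f=f_0+\sum_iu_if_i$ with real-analytic $f_i$ and any compact set of controls.
After shrinking $\Omega$, it holds whenever $f$ is real-analytic near $\Omega\times U$.
Points, balls and polytopes satisfy \ref{A:initial}.

We assume \ref{A:analytic} and \ref{A:bounded} in Sections \ref{sec:reachable} to \ref{sec:tracking}.
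We fix $T_1>T$ such that \ref{A:bounded} holds up to time $T_1$, and a finite union $K\subset\Omega$ of closed cubes whose interior contains the compact set $\bigcup_{t\le T_1}\mc{R}(t)$.
Near $K$, every derivative of $f(\cdot,u)$ is bounded uniformly in $u$.

\medskip

The following lemma is a standard form of the relaxation theorem.

\begin{lemma}\label{lem:relax}
For $t\le T_1$ and $n\ge1$, every point of $\mc{R}(t)$ is within $C/n$ of a point that is reached at time $t$ by a control with at most $(d+1)n$ constant pieces.
\end{lemma}

\begin{proof}
We follow a solution $x(\cdot)$ over $n$ steps of length $h=t/n$.
Suppose that at the beginning of a step, the approximating trajectory is at $\tilde x$ and has error $e$.
The mean velocity of $x(\cdot)$ over the step is within $C(h+e)$ of a point of $F(\tilde x)$.
By Carath\'eodory's theorem, this point is a convex combination $\sum_{i=0}^d\lambda_if(\tilde x,v_i)$.
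Applying each $v_i$ for the time $\lambda_ih$ leaves an error of at most $(1+Ch)e+Ch^2$, and the claim follows by induction.
\end{proof}

We will show that most reachable points have the following property.

\begin{definition}\label{def:stable}
A point $x$ is \emph{$\eps$-stably reached at time $t$ with $n$ pieces} if there exist $v_1,\ldots,v_n\in U$, a continuous map $\xi:B_\eps(x)\to X_0$, and continuous functions $0=\vartheta_0\le\vartheta_1\le\ldots\le\vartheta_n=t$ on $B_\eps(x)$ such that, for every $y\in B_\eps(x)$, the control with value $v_j$ on $(\vartheta_{j-1}(y),\vartheta_j(y))$ steers $\xi(y)$ to $y$.
\end{definition}

\section{A nilpotent model for short trajectories}\label{sec:model}

We work with points $z=(t,x)\in\R^{1+d}$ and with the vector fields $Y_u(z):=(1,f(x,u))$.
Their brackets need not span $\R^{1+d}$, and the dimension of their span may vary from point to point.

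\subsection{Finite generation}

The ring $\mc{O}_p$ of holomorphic germs at $p\in\mathbb{C}^d$ is Noetherian.
We also need Cartan's division theorem with bounds \cite[Section II.D]{GR}:
Given generators of a submodule of $\mc{O}_p^k$ and a neighborhood $D$ of $p$, there exist a smaller neighborhood $D'$ and a constant $C$ such that every bounded holomorphic map $G$ on $D$ whose germ belongs to the submodule is, on $D'$, a combination of the generators with holomorphic coefficients bounded by $C\sup_D\|G\|$.

\begin{lemma}\label{lem:finite}
There exist $u_1,\ldots,u_m\in U$ and $s\ge1$ such that the fields $Y_i:=Y_{u_i}$ have the following properties for $x$ in a neighborhood of $K$.
\begin{itemize}
\item[i)] For every $u\in U$, we have $Y_u=\sum_ic_i^u(x)Y_i$ with smooth functions $c_i^u$ that are bounded in $C^1$ uniformly in $u$.
\item[ii)] Every bracket of the $Y_i$ of length greater than $s$ is a combination of the brackets of length at most $s$ with coefficients that are smooth functions of $x$.
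\end{itemize}
\end{lemma}

\begin{proof}
At $p\in K$, the module generated by the germs of all $(1,f(\cdot,u))$ is generated by finitely many of them.
Applying Cartan's theorem, taking real parts and using Cauchy's estimates gives i) near $p$.
Compactness and a partition of unity give i) near $K$.

The modules generated at $p$ by the brackets of the $Y_i$ of length at most $j$ increase with $j$, so they are constant from some index $s_p$ on.
Hence, near $p$, the finitely many brackets of length $s_p+1$ are combinations of shorter ones.
By the Jacobi identity, the Leibniz rule and induction, all longer brackets are combinations of those of length at most $s_p$ on the same neighborhood.
Another partition of unity gives ii).
\end{proof}

\subsection{Lifting curves}

Let $\g$ be the free nilpotent Lie algebra of step $s$ with generators $e_1,\ldots,e_m$, and let $q:=\dim\g$.
The Baker--Campbell--Hausdorff product makes $\g$ a Lie group.
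The left-invariant vector field with value $b$ at the identity is $a\mapsto M_0(a)^{-1}b$, where
\[M_0(a):=\int_0^1e^{-\lambda\ad a}\,d\lambda\]
is unipotent.
The linear functional $\ell:\g\to\R$ that satisfies $\ell(e_i)=1$ and vanishes on $[\g,\g]$ is a group homomorphism.

We regard $a\in\g$ as a Lie polynomial of degree at most $s$.
For $\delta\in(0,1]$, let $Y^\delta[a]$ be the analytic vector field obtained by substituting $\delta Y_i$ for $e_i$.
Its time component is $\delta\ell(a)$.
We have
\begin{equation}\label{eq:bracket}
\big[Y^\delta[a],Y^\delta[b]\big](z)=Y^\delta\big[[a,b]+\delta c_\delta(z;a,b)\big](z),
\end{equation}
where $c_\delta$ is bilinear in $(a,b)$ with coefficients that are bounded in $C^1$ uniformly in $\delta$.
Indeed, let $a$ and $b$ be homogeneous of degrees $i$ and $j$.
If $i+j\le s$, we can take $c_\delta=0$.
Otherwise $[a,b]=0$, and Lemma \ref{lem:finite} expresses the left-hand side by fields $Y^\delta[b']$ with $\deg b'\le s$ and coefficients of order $\delta^{i+j-\deg b'}\le\delta$.

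Let $\Psi_\delta(z,a)$ be the image of $z$ under the time-one flow of $Y^\delta[a]$.
The next lemma computes the derivative of this analytic map.

\begin{lemma}\label{lem:derivative}
Let $r>0$, and let $\delta$ be small in terms of $r$.
For $z\in\R\times K$ and $\|a\|\le r$, there exist linear maps $J_\delta(z,a)$ and $M_\delta(z,a)$ of $\g$ such that
\[D\Psi_\delta(z,a)\big(Y^\delta[b_0](z),b\big)
=Y^\delta\big[J_\delta(z,a)b_0+M_\delta(z,a)b\big](\Psi_\delta(z,a))
\quad\forall\,b_0,b\in\g.\]
As functions of $(z,a)$, they are bounded in $C^1$, and $M_\delta-M_0=O(\delta)$ in $C^1$.
\end{lemma}

\begin{proof}
Let $z(\lambda):=\Psi_\delta(z,\lambda a)$.
The derivative in question is the value at $\lambda=1$ of the solution of
\[\dot v=DY^\delta[a](z(\lambda))v+Y^\delta[b](z(\lambda)),\quad v(0)=Y^\delta[b_0](z).\]
By \eqref{eq:bracket}, this solution is $v(\lambda)=Y^\delta[\mu(\lambda)](z(\lambda))$, where
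\[\dot\mu=b-[a,\mu]-\delta c_\delta(z(\lambda);a,\mu),\quad\mu(0)=b_0.\]
We define $J_\delta$ and $M_\delta$ by $\mu(1)=J_\delta b_0+M_\delta b$.
The coefficients of the last term of this linear equation are $O(\delta)$ in $C^1$, and without this term we obtain $M_0$.
\end{proof}

We say that a curve $z:[0,\lambda_1]\to\R^{1+d}$ with $z(0)\in\R\times K$ is \emph{driven by} a measurable function $b:[0,\lambda_1]\to\g$ if $\dot z=Y^\delta[b(\lambda)](z)$.
Its \emph{lift} is the solution of
\begin{equation}\label{eq:lift}
\dot a=M_\delta(z(0),a)^{-1}b(\lambda),\quad a(0)=0.
\end{equation}

\begin{lemma}\label{lem:lift}
Fix a bound for $\lambda_1$ and $\sup\|b\|$.
If $\delta$ is small in terms of this bound, then the lift exists on $[0,\lambda_1]$ and satisfies $z(\lambda)=\Psi_\delta(z(0),a(\lambda))$.
It differs by $O(\delta)$ from the solution of the left-invariant equation $\dot a=M_0(a)^{-1}b(\lambda)$ with $a(0)=0$, and it is Lipschitz in $z(0)$ and $b\in L^\infty$.
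\end{lemma}

\begin{proof}
The solutions of the left-invariant equation stay in a fixed bounded set.
Apply Lemma \ref{lem:derivative} with a larger radius, and compare the two equations by Gronwall's lemma.
The curve $\Psi_\delta(z(0),a(\lambda))$ is driven by $b$, so it equals $z(\lambda)$.
\end{proof}

By Lemma \ref{lem:finite}, a trajectory with a piecewise constant control $u$, with time measured in units of $\delta$, is driven by the uniformly bounded function
\begin{equation}\label{eq:driver}
b(\lambda)=\textstyle\sum_ic_i^{u(\lambda)}(x(\lambda))e_i.
\end{equation}

\subsection{Replacing curves by trajectories}

Driven curves may run backward in time or along brackets.
We now identify some whose endpoints are nevertheless reachable.

Krener's theorem \cite{Krener}, applied to the bracket generating left-invariant fields on $\g$, provides indices $i_1,\ldots,i_q$ and a vector $\tau^0$ with positive entries at which
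\[g(\tau):=(\tau_1e_{i_1})\cdot(\tau_2e_{i_2})\cdots(\tau_qe_{i_q})\]
is a local diffeomorphism from $\R^q$ to $\g$.
Applying a dilation of $\g$, we may assume that $\tau^0$ belongs to
\[\Sigma:=\{\tau\in\R^q:\tau_j>0\ \forall\,j,\ \textstyle\sum_j\tau_j=1\}.\]
We set $g_0:=g(\tau^0)$.
The \emph{word} $\tau$ is the control that takes the values $u_{i_1},\ldots,u_{i_q}$ for the times $\delta\tau_1,\ldots,\delta\tau_q$.
We write $\Theta_\tau$ for its flow map in $\R^d$, and $\Theta:=\Theta_{\tau^0}$.
For $\tau\in\Sigma$, these maps differ from the identity by $O(\delta)$ in $C^1$ near $K$.
In particular, they change the measure of a subset of $K$ by $O(\delta)$.

\begin{lemma}\label{lem:word}
There is an open neighborhood $O$ of $g_0$ with the following property.
For all small $\delta$, there exists a continuous map $\tau:(\R\times K)\times O\to(0,\infty)^q$ such that the word $\tau(z,a)$ steers $z$ to $\Psi_\delta(z,a)$.
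\end{lemma}

\begin{proof}
Let $g_\delta(z,\tau)$ be the endpoint of the lift of the trajectory from $z$ with the word $\tau$.
It is obtained by composing flows of the fields $M_\delta(z,\cdot)^{-1}e_i$.
By Lemma \ref{lem:derivative}, we have $g_\delta(z,\cdot)\to g$ in $C^1$ near $\tau^0$ as $\delta\to0$, uniformly in $z$.
The inverse function theorem with parameters gives an inverse of $g_\delta(z,\cdot)$ on a fixed neighborhood of $g_0$ that is continuous in $(z,a)$ and has values near $\tau^0$.
\end{proof}

\section{The growth of the volume}\label{sec:volume}

In this section, the initial set is an arbitrary compact set.
Let $V(t):=|\mc{R}(t)|$.
For $\tau\in\Sigma$ and small $\delta\le t$, we have $\Theta_\tau(\mc{R}(t-\delta))\subset\mc{R}(t)$.
Hence, for a sufficiently large constant $C_0$, the function $W(t):=V(t)+C_0t$ satisfies
\begin{equation}\label{eq:defect}
\delta+|\mc{R}(t)\setminus\Theta_\tau(\mc{R}(t-\delta))|\le W(t)-W(t-\delta)\quad\forall\,\tau\in\Sigma.
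\end{equation}
In particular, $W$ is increasing.

The idea of the following proposition is this.
If the volume has grown little, then $\mc{R}(t)$ is almost invariant under going back along one word and forward along another.
Boundedly many compositions of such maps suffice to cover everything that happens in the next time interval.

\begin{proposition}\label{prop:growth}
There exist $C,\delta_0>0$ such that
\[W(t+\delta)-W(t)\le C\big(W(t)-W(t-\delta)\big)\]
whenever $0<\delta\le\min(t,\delta_0)$ and $t+\delta\le T_1$.
\end{proposition}

\begin{proof}
Let $\omega:=W(t)-W(t-\delta)$.

\medskip

\textit{Step 1: Almost invariance.}
For $\tau,\tau'\in\Sigma$, the map $H=\Theta_{\tau'}\circ\Theta_\tau^{-1}$ sends $\Theta_\tau(\mc{R}(t-\delta))$ onto $\Theta_{\tau'}(\mc{R}(t-\delta))$.
Its Jacobian is at most $2$, so \eqref{eq:defect} gives $|H(\mc{R}(t))\triangle\mc{R}(t)|\le3\omega$.
By the triangle inequality, every composition $H$ of a bounded number of such maps satisfies
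\begin{equation}\label{eq:invariant}
|H(\mc{R}(t))\triangle\mc{R}(t)|\le C\omega.
\end{equation}
The inverse of $H$ is a composition of the same kind.

\medskip

\textit{Step 2: A finite covering in the group.}
Consider trajectories of duration $2\delta$ with piecewise constant controls.
By \eqref{eq:driver} and Lemma \ref{lem:lift}, the endpoints $a$ of their lifts are bounded uniformly for small $\delta$.
Comparing time components gives $\ell(a)=2$.
So they lie in a compact set $A\subset\{\ell=2\}$ that does not depend on $\delta$.

Let $O'$ be an open neighborhood of $g_0$ whose closure is a compact subset of $O$.
For $a\in A$, the element $n=g_0a^{-1}g_0$ belongs to $\ker\ell$ and satisfies $ag_0^{-1}n=g_0$.
By compactness, there exist $n_1,\ldots,n_k\in\ker\ell$ such that
\begin{equation}\label{eq:cover}
\forall\,a\in A\ \exists\,j\le k:\quad ag_0^{-1}n_j\in O'.
\end{equation}
The set $g(\Sigma)$ contains a neighborhood of $g_0$ in $\{\ell=1\}$.
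Hence the elements $g(\tau)^{-1}g(\tau')$ with $\tau,\tau'\in\Sigma$ form a symmetric neighborhood of the identity in $\ker\ell$.
This group is a linear subspace of $\g$, so it is connected, and they generate it.
We fix a factorization of each $n_j$ into such elements.
Let $H_j$ be the composition of the corresponding maps $\Theta_{\tau'}\circ\Theta_\tau^{-1}$, with the leftmost factor applied first.
Neither $k$ nor the factorizations depend on $\delta$ or $t$.

\medskip

\textit{Step 3: Covering the future.}
Let $x$ be reached at time $t+\delta$ by a piecewise constant control, and let $z$ be the point of this trajectory at time $t-\delta$.
We follow the trajectory from $z$ to $(t+\delta,x)$, then the word $\tau^0$ backward, and then the backward and forward words that define $H_j$.
This driven curve ends at $(t,H_j\Theta^{-1}x)$.

If the lift of its first part ends at $a\in A$, then by Lemma \ref{lem:lift}, its full lift ends at $ag_0^{-1}n_j+O(\delta)$.
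For $j$ as in \eqref{eq:cover} and small $\delta$, this point lies in $O$.
By Lemma \ref{lem:word}, a word steers $z$ to $(t,H_j\Theta^{-1}x)$, so $H_j\Theta^{-1}x\in\mc{R}(t)$.
Such points $x$ are dense in $\mc{R}(t+\delta)$ by Lemma \ref{lem:relax}, and $\mc{R}(t)$ is compact.
Therefore
\[\Theta^{-1}(\mc{R}(t+\delta))\subset\textstyle\bigcup_{j\le k}H_j^{-1}(\mc{R}(t)).\]
Now \eqref{eq:invariant} gives $V(t+\delta)\le V(t)+C\omega+C\delta$, and $\delta\le\omega$ by \eqref{eq:defect}.
\end{proof}

This one-sided estimate rules out sudden growth at any positive time.

\begin{theorem}\label{thm:volume}
Under \ref{A:analytic} and \ref{A:bounded}, there exist $C>0$ and $\kappa\in(0,1]$ such that
\[|V(t)-V(t-\delta)|\le C(\delta/t)^\kappa\quad\text{for}\quad0<\delta\le t\le T_1.\]
\end{theorem}

\begin{proof}
Fix $t$, and let $\omega(\delta):=W(t)-W(t-\delta)$.
For $\delta\le\min(t/2,\delta_0)$, Proposition \ref{prop:growth} at time $t-\delta$ gives $\omega(\delta)\le C(\omega(2\delta)-\omega(\delta))$, that is,
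\[\omega(\delta)\le\tfrac{C}{C+1}\,\omega(2\delta).\]
We iterate until the argument exceeds $\min(t/2,\delta_0)\ge ct$.
Since $W$ is bounded, we obtain $\omega(\delta)\le C(\delta/t)^\kappa$, which implies the claim.
\end{proof}

\section{The size of the boundary}\label{sec:boundary}

Lemma \ref{lem:word} can correct small displacements along brackets, but no others.
For the remaining directions we have to move the initial point, and from now on we assume \ref{A:initial}.

\subsection{A finite-dimensional representation of all flows}

By Lemma \ref{lem:lift}, we can fix $r>1$ and $\delta_*>0$ such that Lemma \ref{lem:derivative} holds for these values, and such that, with $\delta=\delta_*$, the lifts of all trajectories with piecewise constant controls and duration at most $\delta_*$ satisfy $\|a\|\le r-1$.
Let $n_*:=\lceil T_1/\delta_*\rceil$.
For $\xi\in X_0$ and $\mathbf a=(a_1,\ldots,a_{n_*})\in\g^{n_*}$, we set
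\[z_0:=(0,\xi),\quad z_j:=\Psi_{\delta_*}(z_{j-1},a_j),\quad\Gamma(\xi,\mathbf a):=z_{n_*}.\]
We consider $\Gamma$ on the set $\mc{D}$ of all $(\xi,\mathbf a)$ with $\|a_j\|\le r$ and $z_j\in\R\times K$ for all $j$.
The set $\mc{D}$ is compact, and both $\mc{D}$ and $\Gamma$ are definable.

Let $u$ be a piecewise constant control on $[0,t']$ with $t'\le T_1$, and let $\Phi_u$ be its flow map.
We divide the trajectory from $\xi\in X_0$ into $n_*$ parts of equal duration and lift each part.
The endpoints of the lifts form a vector $\mathbf a_u(\xi)$ with
\begin{equation}\label{eq:represent}
\Gamma(\xi,\mathbf a_u(\xi))=(t',\Phi_u(\xi)),\qquad
\|\mathbf a_u(\xi)-\mathbf a_u(\xi')\|\le C\|\xi-\xi'\|.
\end{equation}
The constant does not depend on $u$, because the trajectory and the function \eqref{eq:driver} are Lipschitz in $\xi$ uniformly in $u$.

\medskip

The representation \eqref{eq:represent} allows us to sort all trajectories into polynomially many definable families.

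\begin{proposition}\label{prop:stable}
There exist $C,\delta_1>0$ and $\nu\ge1$ with the following property.
For $0<\eps\le\delta\le\delta_1$ and $t\in[\delta,T_1]$, there is a set $Z_{\eps,\delta}(t)$ with
\[|Z_{\eps,\delta}(t)|\le C\eps\delta^{-\nu}\]
such that every $x\in B_\eps(\Theta(\mc{R}(t-\delta)))\setminus Z_{\eps,\delta}(t)$ is $\eps$-stably reached at time $t$ with at most $C/\eps$ pieces.
\end{proposition}

\begin{proof}
Let $t':=t-\delta$ and $\eta:=\delta^{s+1}$.

\medskip

\textit{Step 1: The exceptional set.}
For a closed cube $Q$ in the space of the pairs $(\xi,\mathbf a)$, consider the compact set
\[S_Q:=\{y\in\R^d:(t',y)\in\Gamma(Q\cap\mc{D})\}.\]
By \ref{D:choice}, there are maps $\chi_Q:S_Q\to Q\cap\mc{D}$ with $\Gamma(\chi_Q(y))=(t',y)$ that are jointly definable in $y$, $t'$, and the center and side length of $Q$.
Let $G_Q$ be the largest open subset of $\R^d$ on which $\chi_Q$ is defined and continuous.
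The sets $Z_Q:=S_Q\setminus G_Q$ form a definable family of subsets of $K$, and they have empty interior by \ref{D:cont}.

We cover $\mc{D}$ by at most $C\delta^{-\nu}$ cubes $Q$ of side length $\eta$, where $\nu:=(s+1)(d+n_*q)$, and define
\[Z_{\eps,\delta}(t):=\Theta\big(\textstyle\bigcup_QB_{3\eps}(Z_Q)\big).\]
The bound on its measure follows from \ref{D:tube}.

\medskip

\textit{Step 2: A continuous choice of initial points.}
Let $x$ be as in the statement.
Then $\Theta^{-1}x$ is within $2\eps$ of $\mc{R}(t')$.
By Lemma \ref{lem:relax}, the ball $B:=B_{3\eps}(\Theta^{-1}x)$ contains a point $\Phi_u(\xi_*)$, where $\xi_*\in X_0$ and $u$ is a control on $[0,t']$ with at most $C/\eps$ constant pieces.
Let $Q$ be a cube of the cover that contains $(\xi_*,\mathbf a_u(\xi_*))$.

The ball $B$ meets $S_Q$ and misses $Z_Q$.
Thus $B\cap S_Q=B\cap G_Q$ is nonempty, closed and open in $B$, and so $B\subset G_Q$.
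Hence $(\xi(y),\mathbf a(y)):=\chi_Q(y)$ is continuous on $B$.
Since it takes values in $Q$, the estimate in \eqref{eq:represent} gives
\[\|\mathbf a(y)-\mathbf a_u(\xi(y))\|\le C\eta\quad\forall\,y\in B.\]

\textit{Step 3: Correcting the endpoint.}
For small $\delta$, the segment from $(\xi(y),\mathbf a_u(\xi(y)))$ to $(\xi(y),\mathbf a(y))$, parametrized by $[0,1]$, lies in $\mc{D}$.
Its image under $\Gamma$ is a curve from $z(y):=(t',\Phi_u(\xi(y)))$ to $(t',y)$.
The initial point $\xi(y)$ is constant along the segment.
Hence $n_*$ applications of Lemma \ref{lem:derivative} show that the velocity of the curve has the form $Y^{\delta_*}[\mu]$ with $\|\mu\|\le C\eta$, where $\mu$ is continuous in $y$ and in the parameter.
Rescaling the homogeneous components of $\mu$, we can write this velocity as $Y^\delta[b]$ with
\[\|b\|\le C\eta\delta^{-s}=C\delta.\]

We continue the curve by the word $\tau^0$, so that it ends at $(t,\Theta y)$.
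By Lemma \ref{lem:lift}, the lift of the whole curve ends at a point $a(y)=g_0+O(\delta)$ that is continuous in $y$ and lies in $O$ for small $\delta$.
By Lemma \ref{lem:word}, the control $u$ followed by the word $\tau(z(y),a(y))$ steers $\xi(y)$ to $\Theta y$ at time $t$.
Its values are independent of $y$, and its switching times are continuous in $y$.
Since $\Theta^{-1}(B_\eps(x))\subset B$, the proof is complete.
\end{proof}

\subsection{The main result}

We combine Proposition \ref{prop:stable} with the continuity of the volume.

\begin{theorem}\label{thm:main}
Under \ref{A:analytic}--\ref{A:initial}, there exist $C,\theta>0$ with the following property.
For all $t\in[0,T]$ and $\eps\in(0,1]$, there is a set $\mc{E}_\eps(t)\subset\R^d$ with
\[|\mc{E}_\eps(t)|\le C\eps^\theta\]
such that every $x\in B_\eps(\mc{R}(t))\setminus\mc{E}_\eps(t)$ is $\eps$-stably reached at time $t$ with at most $C/\eps$ pieces.
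\end{theorem}

\begin{proof}
We may assume that $\eps$ is small.
Let $\delta:=\eps^{1/(\nu+1)}$, so that $\eps\delta^{-\nu}=\delta$ and $2\eps\le\delta$.

\medskip

\textit{Case 1:} When $t\ge\sqrt\delta$, Proposition \ref{prop:stable} allows us to take
\[\mc{E}_\eps(t):=Z_{\eps,\delta}(t)\cup\big(B_\eps(\mc{R}(t))\setminus\Theta(\mc{R}(t-\delta))\big).\]
The same proposition at time $t+\delta$ gives
\[\Theta(B_\eps(\mc{R}(t)))\subset B_{2\eps}(\Theta(\mc{R}(t)))\subset\mc{R}(t+\delta)\cup Z_{2\eps,\delta}(t+\delta),\]
and hence $|B_\eps(\mc{R}(t))|\le V(t+\delta)+C\delta$.
The subset $\Theta(\mc{R}(t-\delta))$ has measure at least $V(t-\delta)-C\delta$.
By Theorem \ref{thm:volume}, we obtain
\[|\mc{E}_\eps(t)|\le V(t+\delta)-V(t-\delta)+C\delta\le C\delta^{\kappa/2}.\]

\textit{Case 2:} When $t<\sqrt\delta$, let $P$ bound $\|f\|$ on $K\times U$, and take $\mc{E}_\eps(t):=B_{\eps+Pt}(\partial X_0)$.
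Its measure is at most $C\sqrt\delta$ by \ref{D:tube}.
Every $x\in B_\eps(\mc{R}(t))\setminus\mc{E}_\eps(t)$ satisfies $B_{\eps+Pt}(x)\subset X_0$.
The backward flow of any constant control then provides the map $\xi$ in Definition \ref{def:stable}.

\medskip

The theorem follows with $\theta=\kappa/(2\nu+2)$.
\end{proof}

The following consequences include the bound announced in the introduction.

\begin{corollary}\label{cor:boundary}
Assume \ref{A:analytic}--\ref{A:initial}, and let $\mc{A}_n(t)$ be the set reached at time $t$ by $U$-valued controls with at most $n$ constant pieces.
With $\theta$ from Theorem \ref{thm:main}, the following statements hold for all $t\in[0,T]$.
\begin{itemize}
\item[i)] We have $|\mc{R}(t)\setminus\mc{A}_n(t)|\le Cn^{-\theta}$ for all $n\ge1$.
\item[ii)] Every set $\mc{A}$ with $\bigcup_n\mc{A}_n(t)\subset\mc{A}\subset\mc{R}(t)$ satisfies $|B_\eps(\partial\mc{A})|\le C\eps^\theta$ for all $\eps\in(0,1]$.
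In particular, $\partial\mc{R}(t)$ has upper box dimension at most $d-\theta$.
\end{itemize}
\end{corollary}

\begin{proof}
It suffices to consider large $n$ and small $\eps$.
By Theorem \ref{thm:main}, we have $\mc{R}(t)\setminus\mc{A}_n(t)\subset\mc{E}_{C/n}(t)$ and $B_\eps(\partial\mc{A})\subset\mc{E}_{2\eps}(t)$.
\end{proof}

For a control-affine system with controls in a polytope, we can let $U$ be the set of vertices.
Then i) is a bang-bang theorem for almost every reachable point.
Statement ii) shows that the reachable set of the unrelaxed system is Jordan measurable, even when it is not closed.
Adjoining a control value with $f=0$ gives the same bound for the boundary of the tube $\bigcup_{t'\le t}\mc{R}(t')$.

\section{Consequences for boundary tracking}\label{sec:tracking}

As in \cite{RW}, we now let $F$ be a bounded $L$-Lipschitz map on $\R^d$ with nonempty convex compact values and bound $P$.
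We assume that it agrees with $\conv f(\cdot,U)$ on $K$.

\subsection{The Euler scheme for nonuniform grids}

Let $\pi^\alpha_\rho(M):=B_\alpha(M)\cap\rho\Z^d$ and $\phi_h(x):=x+hF(x)$.
Given nodes $0=t_0<\ldots<t_n=T$ with stepsizes $h_k$ and mesh sizes $\rho_0,\ldots,\rho_n$, the Euler sets of \cite[Section 4.3]{RW} are $\mc{R}_0:=\pi_{\rho_0}^{\rho_0/2}(X_0)$ and
\[\mc{R}_k:=\begin{cases}
\pi^{\alpha_k}_{\rho_k}(\phi_{h_k}(\mc{R}_{k-1})),&\rho_k\le\rho_{k-1},\\
\pi^{\rho_k/2}_{\rho_k}\big(\pi^{\alpha_k}_{\rho_{k-1}}(\phi_{h_k}(\mc{R}_{k-1}))\big),&\rho_k>\rho_{k-1},
\end{cases}\]
where $\alpha_k:=(1+Lh_k)\rho_{k-1}/2$.
We write $\widehat{\mc{R}}_k:=B_{\rho_k/2}(\mc{R}_k)$ for the union of their cells.
The discrete boundary $\partial^0\mc{R}_k$ consists of the points of $\mc{R}_k$ that have a grid point outside $\mc{R}_k$ at distance $\rho_k$.

We consider the admissible discretizations of \cite[Definition 5.1]{RW}, which include all those produced by the adaptive algorithm of that paper.
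They satisfy $\rho_k=2LPh_k^2$ for $k\ge1$.
Their a priori error bound $E$ from \cite[Theorem 4.7 and Section 6]{RW} bounds the Hausdorff distance between $\mc{R}_k$ and $\mc{R}(t_k)$, and it is at least $\rho_0/2+\sum_kLPh_k^2$.
Hence $E\le\eps$ implies
\begin{equation}\label{eq:apriori}
\mc{R}_k\subset B_\eps(\mc{R}(t_k)),\qquad\textstyle\sum_k\rho_k\le2\eps,\qquad\sum_kh_k^2\le C\eps.
\end{equation}

\subsection{Counting boundary points}

A bound in the Hausdorff distance does not prevent $\mc{R}_k$ from having small holes everywhere.
To exclude this, we show that rounding to the grid can be imitated by a continuous map.
The lemma refines \cite[Lemma 10]{Rieger:boundary}.

\begin{lemma}\label{lem:round}
Let $M\subset\R^d$ be compact, and let $\alpha\ge\rho/2$.
There is a continuous map $\varpi:\R^d\to\R^d$ with $\|\varpi(x)-x\|\le\rho/2$ for all $x$ and
$\varpi(B_\alpha(M))\subset B_{\rho/2}(\pi^\alpha_\rho(M))$.
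\end{lemma}

\begin{proof}
Since the grid is discrete, there is an $\eta\in(0,\rho/2)$ with $\pi^{\alpha+\eta}_\rho(M)=\pi^\alpha_\rho(M)$.
Let $\varpi$ act on each coordinate by the continuous function that equals $(j+\frac12)\rho$ on $[j\rho+\eta,(j+1)\rho-\eta]$ for all $j\in\Z$ and is affine in between.

Let $x\in B_\alpha(y)$ with $y\in M$.
If $x_i$ is within $\eta$ of a point of $\rho\Z$, we call this point $w_i$.
Otherwise, the interval $[y_i-\alpha,y_i+\alpha]$, which has length at least $\rho$, contains one of the two points of $\rho\Z$ adjacent to $x_i$, and we call this point $w_i$.
Then $\|w-y\|\le\alpha+\eta$, so $w\in\pi^\alpha_\rho(M)$, and $\|\varpi(x)-w\|\le\rho/2$.
\end{proof}

\begin{theorem}\label{thm:tracking}
Assume \ref{A:analytic}--\ref{A:initial}, and let $F$ be as above.
For every admissible discretization with $E\le\eps\le1$ and every $k$, we have
\[\#\partial^0\mc{R}_k\le C\eps^\theta\rho_k^{-d}
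\quad\text{and}\quad
|\widehat{\mc{R}}_k\triangle\mc{R}(t_k)|\le C\eps^\theta,\]
with $\theta$ from Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
We may assume that $\eps$ is small.
Suppose that $x$ is $\eps'$-stably reached at time $t_k$, with initial points $\xi(y)$ and controls $u_y$.
Let $\varpi_j$ be the map from Lemma \ref{lem:round} for the projection that defines $\mc{R}_j$, or the composition of two such maps if there are two projections.
It moves points by at most $\rho_j$.
On $B_{\eps'}(x)$, we define continuous maps by $\gamma_0:=\varpi_0\circ\xi$ and
\[\gamma_j(y):=\varpi_j\Big(\gamma_{j-1}(y)+\int_{t_{j-1}}^{t_j}f(\gamma_{j-1}(y),u_y(t))\,dt\Big),\quad1\le j\le k.\]
The distance $\Delta_j$ from $\gamma_j(y)$ to the exact trajectory at time $t_j$ satisfies $\Delta_0\le\rho_0$ and $\Delta_j\le(1+Ch_j)\Delta_{j-1}+Ch_j^2+\rho_j$.
By \eqref{eq:apriori}, all points $\gamma_j(y)$ stay in $K$, and $\|\gamma_k(y)-y\|\le C_1\eps$ with $C_1$ independent of $\eps'$.

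If $\gamma_{j-1}(y)\in\widehat{\mc{R}}_{j-1}$, then the argument of $\varpi_j$ lies in $B_{\alpha_j}(\phi_{h_j}(\mc{R}_{j-1}))$, because $F$ is convex-valued and $L$-Lipschitz.
By Lemma \ref{lem:round} and induction, $\gamma_k$ takes values in $\widehat{\mc{R}}_k$.

Now let $\eps':=(C_1+3)\eps$.
For $w\in B_{3\eps}(x)$, the map $y\mapsto w+y-\gamma_k(y)$ sends $B_{\eps'}(x)$ into itself, and Brouwer's theorem gives a point $y$ with $\gamma_k(y)=w$.
Thus $B_{3\eps}(x)\subset\widehat{\mc{R}}_k$.
Since $\rho_k\le2\eps$, all grid points within $3\rho_k/2$ of $x$ belong to $\mc{R}_k$.
So $x$ lies in $\widehat{\mc{R}}_k\cap\mc{R}(t_k)$, but not in $B_{\rho_k/2}(\partial^0\mc{R}_k)$.

On the other hand, by \eqref{eq:apriori}, a point outside $B_{\eps'}(\mc{R}(t_k))$ belongs neither to $\widehat{\mc{R}}_k$ nor to $\mc{R}(t_k)$.
By Theorem \ref{thm:main}, both $B_{\rho_k/2}(\partial^0\mc{R}_k)$ and $\widehat{\mc{R}}_k\triangle\mc{R}(t_k)$ are therefore contained in $\mc{E}_{\eps'}(t_k)$.
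\end{proof}

The four boundary layers used in \cite{Rieger:boundary,RW} lie within $2\rho_k$ of $\partial^0\mc{R}_k$, so they obey the same bound.
The full Euler scheme stores $(V(t_k)+O(\eps^\theta))\rho_k^{-d}$ points.
At all times at which the volume is bounded away from zero, boundary tracking thus needs only a fraction $O(\eps^\theta)$ of them.

\section{Examples}\label{sec:examples}

The first example shows that the exponent in Corollary \ref{cor:boundary} ii) has to depend on the system, even in a fixed dimension.
In particular, the box dimension of the boundary need not be at most $d-1$.

\begin{example}\label{ex:polynomial}
For every integer $N\ge3$, there is a polynomial control-affine system in $\R^5$, with controls in a box and a segment as its initial set, such that
$|B_\eps(\partial\mc{R}(1))|\ge c\eps^{50/N}$ for all small $\eps$.
\end{example}

\begin{proof}
Let $D:=N^2$, $M:=N^4$, $b:=(D+1)(N+1)$ and $\beta:=2^{1/M}$.
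By Hermite interpolation, there are polynomials $\bar q_1,\bar q_2$ of degree less than $b$ whose first $N$ derivatives vanish at $0,\ldots,D$ and which satisfy
\[\bar q_1(j+1)-\bar q_1(j)=\beta^j,\quad\bar q_2(j+1)-\bar q_2(j)=\beta^{Dj},\quad0\le j<D.\]
The functions $q_i(x):=r^b\bar q_i(x/r)$ and $p(x):=\prod_{j=0}^D(x-jr)$ are polynomials in $(x,r)$.
We consider
\begin{gather*}
\dot r=0,\quad\dot x_1=u_1,\quad\dot x_2=u_2,\\
\dot y=q_1(x_1)q_2'(x_2)u_2,\quad\dot z=p(x_1)^2p(x_2)^2+u_3
\end{gather*}
with $u\in[-1,1]^2\times[0,1]$ and $X_0=[0,1]\times\{0\}^4$.
For small $r_0$, we set $\eps:=r_0^{2b+M}$ and $\zeta:=r_0^{12N^3+6D}$.
We fix terminal values
\begin{equation}\label{eq:terminal}
r\in[r_0,2r_0],\quad\|x\|\le\zeta,\quad z\in[\zeta,2\zeta],
\end{equation}
and determine which values of $y$ are reachable together with them.

Along such a trajectory, $p(x_1)p(x_2)$ is Lipschitz in time and its square has integral at most $2\zeta$, so it is $O(\zeta^{1/3})$.
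Moreover, we have $|p(x)|\ge(r/2)^D\dist(x,\{0,r,\ldots,Dr\})$.
Hence, at every time, $x_1$ or $x_2$ is within $w:=Cr_0^{2N^3}$ of a node $jr$.
Let $\varpi:\R\to\R$ be a $2$-Lipschitz monotone map that collapses the $w$-neighborhood of each node to the node and is the identity outside their $2w$-neighborhoods.
Then $(\varpi(x_1),\varpi(x_2))$ is a closed curve of bounded length in the union of the lines $\{x_i=jr\}$.
Its winding numbers $n_0,\ldots,n_{M-1}$ around the $M$ squares enclosed by these lines are $O(1/r_0)$.

The functions $q_i\circ\varpi-q_i$ and their derivatives are $O(w^N)$.
The integrals of $q_1\,dq_2$ around the squares are the numbers $r^{2b}\beta^i$ with $0\le i<M$.
Therefore
\begin{equation}\label{eq:quantized}
\big|y(1)-r^{2b}\textstyle\sum_{i<M}n_i\beta^i\big|\le Cr_0^{2M}\le\eps,
\end{equation}
where we used $M>2b$.
Conversely, every integer vector with $\|n\|\le c/r_0$ occurs: Run through the required loops along the lines, wait at the origin while adjusting $z$ with $u_3$, and move to $x$ during the last $\zeta$ units of time.

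The algebraic integer $\beta$ has degree $M$.
For a nonzero integer vector $n$, the product of the conjugates of $\sum_in_i\beta^i$ is a nonzero integer, so $|\sum_in_i\beta^i|\ge c\|n\|^{1-M}$.
Hence the centers in \eqref{eq:quantized} are at least $cr_0^{2b+M-1}\ge10\eps$ apart.
Every line in the $y$-direction given by \eqref{eq:terminal} thus contains at least $cr_0^{-M}$ points of $\partial\mc{R}(1)$ that are $8\eps$ apart.
Fubini's theorem yields
\[|B_\eps(\partial\mc{R}(1))|\ge cr_0\zeta^3r_0^{-M}\eps\ge cr_0^{50N^3}\ge c\eps^{50/N}.\qedhere\]
\end{proof}

In the second example, the system makes infinitely many choices in finite time, and an auxiliary state switches off all later choices as soon as one of them is incomplete.
Accumulating choices also underlie the smooth counterexample to the Sard conjecture in \cite{WZ}.

\begin{example}\label{ex:smooth}
There is a $C^\infty$ control-affine system in $\R^5$, with bounded derivatives of all orders, controls in $[-1,1]^3$ and $X_0=\{0\}$, such that $|\partial\mc{R}(t)|>0$ for all $t>1$.
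\end{example}

\begin{proof}
For $k\ge1$, let $p_k:=e^{-k^{1/3}}$, $s_k:=e^{-\sqrt k}$ and $a_k:=2^{-k}+4^{-k}$.
We divide $[0,1)$ into consecutive intervals $I_k$ of length $1/(k(k+1))$ and choose the following smooth functions.
\begin{itemize}
\item[i)] The functions $\varphi_k^1,\varphi_k^2,\varphi_k^3\ge0$ are rescaled copies of one bump function. They have integral one and are supported in the first, second and last third of $I_k$.
\item[ii)] The $1$-periodic curve $\gamma$ takes values in the two diagonals of $[-1,1]^2$. It is constant near $0,\frac14,\frac12,\frac34$, where it visits the four corners.
\item[iii)] The $1$-periodic function $\psi:\R\to[0,1]$ vanishes at $0,\frac14,\frac12,\frac34$ and equals $1$ wherever $\gamma$ is not at a corner.
\item[iv)] The functions $\chi_k:\R\to[0,1]$ are rescaled copies of one step function, with $\chi_k=1$ on $(-\infty,s_{k+1}]$ and $\chi_k=0$ on $[s_k,\infty)$.
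\item[v)] The function $\beta:\R\to[0,\frac12]$ is positive precisely on $(1,\infty)$.
\end{itemize}
The state is $(\vartheta,x,\sigma,y)\in\R^3\times\R^2$, and the system is
\begin{align*}
\dot\vartheta&=1+\beta(\vartheta)u_1,\\
\dot x&=\big(\textstyle\sum_kp_k\varphi_k^1(\vartheta)+\beta(\vartheta)\big)u_2,\\
\dot y&=\textstyle\sum_ka_k\varphi_k^2(\vartheta)\chi_k(\sigma)\gamma(x/p_k),\\
\dot\sigma&=\textstyle\sum_ks_k\varphi_k^3(\vartheta)\psi(x/p_k)+\beta(\vartheta)u_3.
\end{align*}
By the choice of the three sequences, every derivative of the $k$-th terms tends to zero uniformly as $k\to\infty$, so the system is smooth with bounded derivatives.

During $I_k$, the control first moves $x$ to a point $x_k$, which is arbitrary modulo $p_k$.
Then $y$ increases by $a_k\chi_k(\sigma)\gamma(x_k/p_k)$, and finally $\sigma$ increases by $s_k\psi(x_k/p_k)$.
If the increment of $y$ does not belong to $\{\pm a_k\}^2$, then $\sigma\ge s_{k+1}$ at the end of $I_k$, and all later increments of $y$ vanish.
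For $t\ge1$, the point $y(t)$ therefore lies in a fixed countable union of segments or in $S\times S$, where $S:=\{\sum_k\pm a_k\}$.
Every point of $S\times S$ occurs.

Since $\sum_{j>k}a_j=2^{-k}+4^{-k}/3<a_k$, the set $S$ is a Cantor set of measure $2$.
By Baire's theorem, $\mc{R}(t)$ has empty interior, so it equals its boundary.
After time $1$, the states $\vartheta$, $x$ and $\sigma$ are controlled independently.
For $t>1$, the fiber of $\mc{R}(t)$ over each $y\in S\times S$ thus has nonempty interior in $\R^3$, and $|\mc{R}(t)|>0$ by Fubini's theorem.
\end{proof}

\section{Conclusion}

For analytic systems with compact control sets and compact subanalytic initial sets, the boundary of the reachable set has positive codimension at every time before blow-up.
Theorem \ref{thm:tracking} turns this into a saving of a power of the error tolerance in the number of points needed for boundary tracking, whenever the reachable set has positive volume.
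By Examples \ref{ex:polynomial} and \ref{ex:smooth}, the codimension can be arbitrarily small in $\R^5$, and it can be zero for smooth systems.

\medskip

This settles only part of the performance problem from \cite{RW}.
Our exponent is not explicit, we do not claim that the count in Theorem \ref{thm:tracking} is optimal, and we have not quantified the additional gain from adaptive refinement.
It would also be interesting to know whether Corollary \ref{cor:boundary} holds for projections of reachable sets, to which the volume argument of Section \ref{sec:volume} does not apply.

\begin{thebibliography}{99}

\bibitem{AG} A.~Agrachev and J.-P.~Gauthier.
On the subanalyticity of Carnot--Caratheodory distances.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 18:359--382, 2001.

\bibitem{AS} I.~Androulidakis and G.~Skandalis.
The holonomy groupoid of a singular foliation.
\emph{J. Reine Angew. Math.}, 626:1--37, 2009.

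\bibitem{Beyn:2007} W.-J.~Beyn and J.~Rieger.
Numerical fixed grid methods for differential inclusions.
\emph{Computing}, 81:91--106, 2007.

\bibitem{BCRV} F.~Boarotto, L.~Caravenna, F.~Rossi and D.~Vittone.
On the Lebesgue measure of the boundary of the evoluted set.
arXiv:2107.06739.

\bibitem{Buckley} S.~M.~Buckley.
Is the maximal function of a Lipschitz function continuous?
\emph{Ann. Acad. Sci. Fenn. Math.}, 24:519--528, 1999.

\bibitem{CC} P.~Cannarsa and P.~Cardaliaguet.
Perimeter estimates for reachable sets of control systems.
\emph{J. Convex Anal.}, 13:253--267, 2006.

\bibitem{CF} P.~Cannarsa and H.~Frankowska.
Interior sphere property of attainable sets and time optimal control problems.
\emph{ESAIM Control Optim. Calc. Var.}, 12:350--370, 2006.

\bibitem{CM} T.~H.~Colding and W.~P.~Minicozzi II.
Liouville theorems for harmonic sections and applications.
\emph{Comm. Pure Appl. Math.}, 51:113--138, 1998.

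\bibitem{DM} L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
\emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{GR} R.~C.~Gunning and H.~Rossi.
\emph{Analytic Functions of Several Complex Variables}.
Prentice-Hall, 1965.

\bibitem{Krener} A.~J.~Krener.
A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems.
\emph{SIAM J. Control}, 12:43--52, 1974.

\bibitem{LN} E.~Le Donne and S.~Nicolussi Golo.
Regularity properties of spheres in homogeneous groups.
arXiv:1509.03881.

\bibitem{LRT} A.~Lerario, L.~Rizzi and D.~Tiberio.
A sub-Riemannian endpoint map with no regular values.
arXiv:2609.05991.

\bibitem{LS} S.~{\L}ojasiewicz, Jr. and H.~J.~Sussmann.
Some examples of reachable sets and optimal cost functions that fail to be subanalytic.
\emph{SIAM J. Control Optim.}, 23:584--598, 1985.

\bibitem{Lorenz} T.~Lorenz.
Boundary regularity of reachable sets of control systems.
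\emph{Systems Control Lett.}, 54:919--924, 2005.

\bibitem{NSW} A.~Nagel, E.~M.~Stein and S.~Wainger.
Balls and metrics defined by vector fields I: Basic properties.
\emph{Acta Math.}, 155:103--147, 1985.

\bibitem{Rieger:boundary} J.~Rieger.
Robust boundary tracking for reachable sets of nonlinear differential inclusions.
arXiv:1308.3643.

\bibitem{RW:Euler} J.~Rieger and K.~Wawryk.
Towards optimal space-time discretization for reachable sets of nonlinear control systems.
arXiv:2305.12727.

\bibitem{RW} J.~Rieger and K.~Wawryk.
Efficient space-time discretizations for tracking the boundaries of reachable sets.
arXiv:2502.13381.

\bibitem{RS} L.~P.~Rothschild and E.~M.~Stein.
Hypoelliptic differential operators and nilpotent groups.
\emph{Acta Math.}, 137:247--320, 1976.

\bibitem{SS} E.~M.~Stein and B.~Street.
Multi-parameter singular Radon transforms III: Real analytic surfaces.
\emph{Adv. Math.}, 229:2210--2238, 2012.

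\bibitem{SJ} H.~J.~Sussmann and V.~Jurdjevic.
Controllability of nonlinear systems.
\emph{J. Differential Equations}, 12:95--116, 1972.

\bibitem{WZ} B.~Wang and I.~Zelenko.
An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps.
arXiv:2610.24080.

\bibitem{YC} Y.~Yomdin and G.~Comte.
\emph{Tame Geometry with Application in Smooth Analysis}.
Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
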